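\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
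\newcommand{\bS}[1]{\bm{\Sigma}^1_{#1}}
\newcommand{\bP}[1]{\bm{\Pi}^1_{#1}}
\newcommand{\Sel}[1]{\ensuremath{(\mathrm{S}_{#1})}}
\newcommand{\ML}{\ensuremath{(\mathrm{ML})}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\NA}{NA}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}

\title{Robust Utility Maximization with Friction\\ in the Absence of Interior Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the existence theorem of Neufeld and \v{S}iki\'c for concave robust optimization remains true when the domain of the objective may have empty interior. For up to two periods it does. For three or more periods the question is undecidable in ZFC, and we determine its exact strength. Existence holds if and only if there is a medial limit or every $\bS{n}$ set has a Borel selector almost everywhere; here $n=2$ for three periods and one asset, and $n=3$ otherwise. As a corollary, the extended theorem holds in G\"odel's constructible universe and under projective determinacy, but fails in the Miller extension of the constructible universe.
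\end{abstract}

\section{Introduction}\label{sec:intro}

An investor holds positions $H_0,\dots,H_{T-1}$ in $d$ assets and judges the outcome by its expected utility under the least favorable model in a class $\fP$. Utility, transaction costs and trading constraints can all be absorbed into one random concave function $\Psi$, which equals $-\infty$ at forbidden positions. The investor then faces the problem
\begin{equation}\label{eq:problem}
\sup_{H\in\cH}\,\inf_{P\in\fP}E^P\big[\Psi(H_0,\dots,H_{T-1})\big].
\end{equation}
Let $\fP$ be built from one-step models as in Bouchard and Nutz \cite{BN}. Neufeld and \v{S}iki\'c \cite{NS} proved that \eqref{eq:problem} has a maximizer if $\Psi$ is lower semianalytic, is bounded from above, satisfies a no-arbitrage condition of linearity type, and is bounded from below on some ball.

The last hypothesis is of a different kind than the others. It excludes equality constraints, such as a prescribed ratio between two positions. It is not needed for a single prior \cite{PP}, nor for a single period \cite[Theorem~4.3]{NS}. Its purpose is to let one maximize over rational positions, so that the value functions remain lower semianalytic, and \cite[Remark~2.4]{NS} expects that it can be relaxed. We ask whether it can be removed: is the theorem still true if the ball shrinks to a point?

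The answer depends on the number of periods, on the number of assets and on the axioms of set theory. Write \ML{} for the existence of a medial limit and \Sel{n} for the statement that each $\bS{n}$ subset of the unit square has a Borel selector almost everywhere. Our main result is that the theorem without the ball is
\begin{center}
\begin{tabular}{ll}
provable in ZFC & if $T\leq2$,\\
equivalent to `\ML{} or \Sel{2}' & if $T=3$ and $d=1$,\\
equivalent to `\ML{} or \Sel{3}' & in all other cases.
\end{tabular}
\end{center}
The two alternatives correspond to the two methods available for nondominated problems. A medial limit allows one to average a maximizing sequence, and a selection principle allows one to do dynamic programming. The result says that when both tools are missing, the theorem itself is false. In G\"odel's universe $L$ the first tool is available, and under projective determinacy the second one is. In the Miller extension of $L$ there is a three-period problem with bounded positions and compact, convex, state-independent sets of one-step models which has no maximizer.

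Let us describe the closest earlier work. The result of \cite{NS} builds on that of Nutz \cite{Nutz16} for frictionless markets. In \cite{NS2}, concavity and the ball are replaced by discreteness of the positions. Carassus and Ferhoune \cite{CF} assume projective determinacy to treat nonconcave utilities in frictionless markets. Medial limits were used for superhedging by Nutz \cite{Nutz14}, and for utility maximization by Bartl, Cheridito and Kupper \cite{BCK}, who consider one frictionless asset and assume that each prior is dominated by an arbitrage-free one. In these papers the additional axioms serve as sufficient conditions. That medial limits may fail to exist is a theorem of Larson \cite{Larson}. In gambling theory, Maitra, Purves and Sudderth \cite{MPS} showed that the measurability of certain value functions is equivalent to that of all $\bS{2}$ sets. Almost everywhere selection goes back to Solovay \cite{Solovay}, and it also enters Zoble's recent study of correlated equilibria \cite{Zoble}. We are not aware of an earlier result showing that the existence of a maximizer in a concave problem with the priors of \cite{BN} can depend on set theory.

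Why is a counterexample not immediate? A nonmeasurable value function does not by itself prevent existence. Indeed, $L$ contains nonmeasurable $\bS{2}$ sets, and yet all our problems have maximizers there. What we use instead is a move that nature can make in each of many states separately, but not as a measurable function of the state. The worst-case continuation value then depends on whether the state was drawn from an atom or from a diffuse law. We arrange for the investor's position to enter with opposite signs in the two cases. This forces an exact maximizer to produce a medial limit, while approximate maximizers can be written down explicitly.

The paper proceeds as follows. Section~\ref{sec:problem} contains the setting and the main results. In Section~\ref{sec:examples} we construct the examples which prove necessity. Section~\ref{sec:two} solves the two-period problem. In Section~\ref{sec:multi} we prove sufficiency for longer horizons and complete the proofs of the main results. The consequences of \Sel{n} that we need are derived in the Appendix.

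\paragraph{Notation}
We write $\fM_1(X)$ for the Polish space of Borel probability measures on a Polish space $X$, $\lambda$ for Lebesgue measure and $\proj$ for the projection of a product onto its first factor. The Euclidean norm and the maximum norm are $|\cdot|$ and $|\cdot|_\infty$, and $\N=\{1,2,\dots\}$. We put $I:=[-1,1]^\N$. The barycenter of $\mu\in\fM_1(I)$ is $\bar\mu:=(\int y_k\,\mu(dy))_{k\in\N}\in I$.

\section{Optimization Problem}\label{sec:problem}

We work in ZFC and in the setting of \cite{NS}. Fix $T,d\in\N$ and a Polish space $\Omega_1$. Let $\Omega^t$ be its $t$-th power, $\cF_t$ the $\sigma$-field of universally measurable subsets of $\Omega^t$, and $(\Omega,\cF):=(\Omega^T,\cF_T)$. Functions on $\Omega^t$ are also regarded as functions on $\Omega$. For $t<T$ we are given nonempty sets $\fP_t(\omega^t)\subseteq\fM_1(\Omega_1)$, $\omega^t\in\Omega^t$, such that $\fP_t$ has an analytic graph. The set $\fP$ consists of the products $P_0\otimes\dots\otimes P_{T-1}$ in which each $P_t$ is a universally measurable selector of $\fP_t$. Such selectors exist by the Jankov--von Neumann theorem. A property holds quasi-surely (q.s.) if it holds outside a polar set, that is, a set in $\cF$ which is null under all $P\in\fP$. For $\cF$-measurable $\xi$ bounded from above we abbreviate
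\[
\cE[\xi]:=\inf_{P\in\fP}E^P[\xi].
\]
Let $\cH^t$ be the set of all $(H_0,\dots,H_{t-1})$ with $H_s\colon\Omega^s\to\R^d$ being $\cF_s$-measurable, and let $\cH:=\cH^T$. Compositions and parametrized integrals of universally measurable maps are universally measurable \cite[Propositions~7.44 and~7.46]{BS}; we use this without further mention.

\begin{assumption}\label{ass}
The map $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ has these properties:
\begin{enumerate}
\item[(1)] each function $\Psi(\omega,\cdot)$ is concave and upper-semicontinuous;
\item[(2)] $\Psi\leq C$ for some constant $C$;
\item[(3)] $\Psi$ is lower semianalytic, i.e.\ all sets $\{\Psi<c\}$ are analytic;
\item[(4)] $\inf_{\omega\in\Omega}\Psi(\omega,h^\circ)>-\infty$ for some $h^\circ\in\R^{dT}$.
\end{enumerate}
\end{assumption}

With the horizon function $\Psi^\infty(\omega,x):=\lim_{k\to\infty}\frac1k\Psi(\omega,h^\circ+kx)$, the no-arbitrage condition of \cite{NS} reads
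\begin{equation}
\cK:=\{H\in\cH\mid\Psi^\infty(H)\geq0\ \text{q.s.}\}\quad\text{is a linear space.}\tag{$\NA(\fP)$}
\end{equation}
By \cite[Theorem~2.7]{NS}, problem \eqref{eq:problem} has a maximizer under $\NA(\fP)$, (1)--(3) and
\begin{enumerate}
\item[(4$^+$)] $\inf\{\Psi(\omega,x)\mid\omega\in\Omega,\ |x-h^\circ|\leq\varepsilon\}>-\infty$ for some $h^\circ$ and some $\varepsilon>0$.
\end{enumerate}
We study the same statement with $\varepsilon=0$.

\begin{definition}
$\Ex(T,d)$ is the following statement. For all $\Omega_1$ and $(\fP_t)$ as above and all $\Psi$ satisfying Assumption~\ref{ass} and $\NA(\fP)$, the supremum in \eqref{eq:problem} is attained.
\end{definition}

Recall that the $\bS{1}$ sets are the analytic sets, the $\bP{n}$ sets are the complements of $\bS{n}$ sets, and the $\bS{n+1}$ subsets of a Polish space $X$ are the projections of $\bP{n}$ subsets of $X\times[0,1]$. These classes are stable under countable unions, countable intersections and Borel preimages. Moreover, $\bS{n}$ is stable under projections along Polish spaces, and $\bS{n}\cup\bP{n}\subseteq\bS{n+1}$; see \cite[Section~37]{Kechris}.

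\begin{definition}
(i) A \emph{medial limit} is a linear functional $\fm$ on $\ell^\infty$ with $\liminf\leq\fm\leq\limsup$ whose restriction to $I$ is universally measurable and satisfies
\[
\int\fm\,d\mu=\fm(\bar\mu)\qquad\text{for all }\mu\in\fM_1(I).
\]
\ML{} is the statement that a medial limit exists.

(ii) \Sel{n} is the following statement. For every $\bS{n}$ set $G\subseteq[0,1]^2$ there are a Borel set $B\subseteq\proj G$ and a Borel map $g\colon B\to[0,1]$ such that the graph of $g$ lies in $G$ and $(\proj G)\setminus B$ is $\lambda$-null.
\end{definition}

\begin{remark}\label{rem:axioms}
Medial limits exist under the continuum hypothesis (Christensen and Mokobodzki, see \cite{Meyer}) and under Martin's axiom \cite{Normann}. The Jankov--von Neumann theorem proves \Sel{1}. Clearly \Sel{n} implies that all $\bS{n}$ sets of reals are Lebesgue measurable. The converse holds if $\bS{n}$ sets can be uniformized by functions with $\bS{n}$ graph, since such a function is then measurable. This uniformization is a theorem for $n=2$ \cite[Section~38]{Kechris}, so \Sel{2} just says that all $\bS{2}$ sets are Lebesgue measurable. Projective determinacy gives measurability and uniformization for all projective sets \cite[Sections~38 and~39]{Kechris}, and hence \Sel{n} for all $n$.
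\end{remark}

We can now state our main result. Put
\[
n(T,d):=\begin{cases}1&\text{if }T\leq2,\\ 2&\text{if }(T,d)=(3,1),\\ 3&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $T,d\in\N$. Then $\Ex(T,d)$ holds if and only if at least one of \ML{} and \Sel{n(T,d)} holds. In particular, $\Ex(1,d)$ and $\Ex(2,d)$ are true.
\end{theorem}

By a \emph{Miller extension} we mean the extension of a model of the generalized continuum hypothesis by the countable support iteration of Miller forcing of length $\aleph_2$.

\begin{corollary}\label{cor}
Let $T\geq3$ and $d\geq1$.
\begin{enumerate}
\item[(i)] $\Ex(T,d)$ follows from each of the continuum hypothesis, Martin's axiom and projective determinacy. It fails in the Miller extension of $L$. Thus it is independent of ZFC, provided that ZFC is consistent.
\item[(ii)] The existence of a measurable cardinal implies $\Ex(3,1)$. If consistent, it does not imply $\Ex(T,d)$ for any $(T,d)\neq(3,1)$.
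\item[(iii)] If there is no medial limit and $\Ex(T,d)$ holds for some $(T,d)\neq(3,1)$, then $\aleph_1$ is an inaccessible cardinal in $L$.
\end{enumerate}
\end{corollary}

One may instead keep the ball and give up lower semianalyticity; compare \cite[Remark~4.2]{NS}. Then only one of the two alternatives remains, and two periods suffice to see this. As in \cite{NS}, we call $f$ a \emph{normal integrand} if $-f$ is one in the sense of \cite[Definition~14.27]{RW}, with respect to the universal $\sigma$-field.

\begin{theorem}\label{thm:normal}
Let $T\geq2$ and $d\geq1$. Then \ML{} is equivalent to the following statement. For all $\Omega_1$ and $(\fP_t)$ as above and every normal integrand $\Psi$ satisfying \textup{(1)}, \textup{(2)}, \textup{(4$^+$)} and $\NA(\fP)$, the supremum in \eqref{eq:problem} is attained.
\end{theorem}

The proofs are completed in Section~\ref{sec:final}.

\begin{remark}
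The examples behind Theorem~\ref{thm:main} are quite special. The space $\Omega_1$ is compact, and the sets $\fP_t$ are compact, convex and independent of the state. The map $\Psi$ is a normal integrand, the domain of $\Psi(\omega,\cdot)$ is the intersection of $[-1,1]^{dT}$ with a linear subspace, and $\Psi$ is uniformly bounded on its domain. So the theorem is unchanged if these properties are added to the hypotheses of $\Ex(T,d)$. In particular, a uniform \emph{relative} interior point does not help. The examples do make full use of the fact that (3) allows non-Borel maps. For Borel $\Psi$ no additional axiom is needed; see Remark~\ref{rem:borel}.
\end{remark}

\section{Examples}\label{sec:examples}

Here we construct problems whose maximizers yield medial limits. The move of nature described in the introduction will consist of entering a set of the following kind.

\begin{definition}
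An \emph{obstruction} is a pair $(G,\eta)$, with $G\subseteq[0,1]^2$ universally measurable and $\eta\in\fM_1([0,1])$, such that
\begin{enumerate}
\item[(O1)] $\proj G$ has outer $\eta$-measure one;
\item[(O2)] $\pi[G]=0$ for every $\pi\in\fM_1([0,1]^2)$ with first marginal $\eta$.
\end{enumerate}
A \emph{witness map} for $G$ is a universally measurable map $\phi\colon[0,1]^2\setminus G\to[\frac12,1]$ whose graph is a coanalytic subset of $[0,1]^3$.
\end{definition}

\begin{lemma}\label{le:obstruction}
\begin{enumerate}
\item[(i)] There exists an obstruction.
\item[(ii)] If \Sel{3} fails, there exists an obstruction with a witness map. If \Sel{2} fails, then $G$ can moreover be chosen coanalytic.
\end{enumerate}
\end{lemma}

\begin{proof}
To obtain an obstruction, it suffices to find a universally measurable $G$ such that
\begin{equation}\label{eq:thin}
\proj G\text{ is not $\lambda$-null, but }\lambda[\proj K]=0\text{ for all compact }K\subseteq G.
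\end{equation}
Indeed, let $\eta$ be the normalized restriction of $\lambda$ to a Borel superset of $\proj G$ of minimal measure. Then (O1) holds. Moreover $\pi[K]\leq\eta[\proj K]=0$ for compact $K\subseteq G$, so (O2) follows from inner regularity.

(i) By a theorem of Grzegorek \cite{Grzegorek}, there are sets $X,Y\subseteq[0,1]$ of equal cardinality such that $X$ is not $\lambda$-null and $Y$ is null for all atomless finite measures. Let $G$ be the graph of a bijection from $X$ to $Y$. Given $\pi\in\fM_1([0,1]^2)$, the set $Y$ is the union of a countable set and a null set of the second marginal. Hence $G$ is the union of a countable set and a $\pi$-null set. Thus $G$ is universally measurable and carries no atomless probability measure. Its compact subsets are therefore countable, and \eqref{eq:thin} holds.

(ii) Let $n\in\{2,3\}$ be minimal such that \Sel{n} fails. A counterexample to \Sel{n} is the projection of a $\bP{n-1}$ subset of $[0,1]^3$. Merging the last two coordinates by a Borel isomorphism, we obtain a $\bP{n-1}$ set $G'\subseteq[0,1]^2$ which is again a counterexample. Choose countably many compact subsets of $G'$ such that the union $B$ of their projections has the largest possible measure. Over $B$ there is a Borel selector of $G'$: take the minimum of the first nonempty section. So $G:=G'\setminus(B\times[0,1])$ has a non-null projection, and by the choice of $B$ it satisfies \eqref{eq:thin}. The set $G$ is $\bP{n-1}$. Since \Sel{n-1} holds, it is universally measurable by Lemma~\ref{le:app}(i). It remains to find $\phi$.

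\textsc{Case 1:} $n=3$. The complement of $G$ is the projection of a coanalytic subset of $[0,1]^2\times[\frac12,1]$. By Kond\^o's theorem \cite[Theorem~36.14]{Kechris}, this subset is uniformized by a function $\phi$ with coanalytic graph. Preimages of Borel sets under $\phi$ are $\bS{2}$, hence universally measurable by \Sel{2}.

\textsc{Case 2:} $n=2$. The complement of $G$ is the projection of a closed set $W\subseteq[0,1]^2\times\N^\N$. For $w\notin G$ let $\ell(w)$ be the least element of the closed section $W_w$ in the lexicographic order $\prec$. The graph of $\ell$ consists of those $(w,\beta)\in W$ for which there is no $\beta'\prec\beta$ with $(w,\beta')\in W$, so it is coanalytic. For fixed $\beta$, the set $\{w\mid\ell(w)\prec\beta\}$ is the projection of $\{(w,\beta')\in W\mid\beta'\prec\beta\}$ and thus analytic. The initial segments of $\prec$ generate the Borel $\sigma$-field of $\N^\N$, so $\ell$ is universally measurable. Let $\phi$ be the composition of $\ell$ with a Borel isomorphism from $\N^\N$ onto $[\frac12,1]$.
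\end{proof}

Fix an obstruction $(G,\eta)$ and $T\geq2$, and put $\Omega_1:=I\times[0,1]$. For $\omega\in\Omega$ we write $\omega_1=(y,u)$ and denote by $z\in[0,1]$ the second component of $\omega_2$. For $x=(x_0,\dots,x_{T-1})\in\R^{dT}$ we denote by $s$ the first coordinate of $x_1$. The one-step models are
\[
\fP_0:=\Big\{\tfrac12\alpha+\tfrac12\,\mu\otimes\eta\ \Big|\ \alpha\in\fM_1(\Omega_1),\ \mu\in\fM_1(I),\ \textstyle\int y_k\,d\alpha=\bar\mu_k\text{ for all }k\Big\}
\]
and $\fP_t:=\fM_1(\Omega_1)$ for $t\geq1$. These sets are compact and convex. Define the penalty
\[
p(y,s):=\sum_{i\in\N}2^{-i}\dist\Big(s,\big[\inf_{j\geq i}y_j,\ \sup_{j\geq i}y_j\big]\Big),\qquad y\in I,\ |s|\leq1.
\]
It is Borel with values in $[0,2]$, it is convex and continuous in $s$, and
\begin{equation}\label{eq:p}
p(y,y_k)\leq2^{1-k},\qquad p(y,s)=0\iff\liminf_k y_k\leq s\leq\limsup_k y_k.
\end{equation}
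Finally, set
\[
\psi(\omega,s):=\begin{cases}
s-1-p(y,s)&\text{if }|s|\leq1\text{ and }(u,z)\in G,\\
1-s-p(y,s)&\text{if }|s|\leq1\text{ and }(u,z)\notin G,\\
-\infty&\text{if }|s|>1.
\end{cases}
\]
The first line never exceeds the second, so nature would like to choose $z$ with $(u,z)\in G$.

\begin{proposition}\label{prop:encode}
Let $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ be universally measurable. Assume that
\begin{enumerate}
\item[(a)] $\Psi(\omega,x)\leq\psi(\omega,s)$ for all $(\omega,x)$;
\item[(b)] for each $k\in\N$ there is $H^k\in\cH$ with $\Psi(\omega,H^k(\omega))=\psi(\omega,y_k)$ for all $\omega$.
\end{enumerate}
If \eqref{eq:problem} has a maximizer, then a medial limit exists.
\end{proposition}

\begin{proof}
\textsc{Step 1:} The value of \eqref{eq:problem} is nonnegative.

Let $P=P_0\otimes P_1\otimes\cdots\in\fP$ with $P_0=\frac12\alpha+\frac12\mu\otimes\eta$. Under $(\mu\otimes\eta)\otimes P_1$, the law of $(u,z)$ has first marginal $\eta$, so $(u,z)\notin G$ almost surely by (O2). Under $\alpha\otimes P_1$ we bound $\psi$ from below by its first line. By (b) and \eqref{eq:p},
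\[
E^P[\Psi(H^k)]\geq\tfrac12(\bar\mu_k-1)+\tfrac12(1-\bar\mu_k)-2^{1-k}=-2^{1-k}.
\]
The bound does not depend on $P$ and tends to zero.

\textsc{Step 2:} Let $\widehat H$ be a maximizer, so that $\cE[\Psi(\widehat H)]\geq0$, and let $h(y,u)$ be the first coordinate of $\widehat H_1$. Every point $(y,u)$ is an atom of a measure in $\fP_0$; take $\alpha=\delta_{(y,u)}$ and $\mu=\delta_y$. Hence $|h|\leq1$ everywhere by (a). Define the universally measurable function
\[
\fm(y):=\int h(y,u)\,\eta(du),\qquad y\in I.
\]
Let $\mu,\nu\in\fM_1(I)$ satisfy $\bar\mu=\bar\nu$, and fix a point $(u,z)\in G$. Consider $P\in\fP$ with $P_0=\frac12\nu\otimes\delta_u+\frac12\mu\otimes\eta$ and the constant kernel $P_1=\delta_{(0,z)}$. On the first half of $P_0$ the first line of $\psi$ applies, and on the second half we use $\psi\leq1-s$. Thus
\[
0\leq2E^P[\Psi(\widehat H)]\leq\int\big(h(y,u)-p(y,h(y,u))\big)\,\nu(dy)-\int\fm\,d\mu.
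\]
The right-hand side is a universally measurable function of $u\in[0,1]$, and we have shown that it is nonnegative on $\proj G$. By (O1) it is nonnegative $\eta$-almost everywhere. Integrating with respect to $\eta$ and using the convexity of $p(y,\cdot)$, we obtain
\begin{equation}\label{eq:key}
\int\big(\fm(y)-p(y,\fm(y))\big)\,\nu(dy)\geq\int\fm\,d\mu\qquad\text{whenever }\bar\mu=\bar\nu.
\end{equation}

\textsc{Step 3:} Taking $\mu=\nu=\delta_y$ in \eqref{eq:key} gives $p(y,\fm(y))=0$, that is, $\liminf\leq\fm\leq\limsup$ on $I$. Exchanging the roles of $\mu$ and $\nu$, we then see that $\int\fm\,d\mu=\int\fm\,d\nu$ whenever $\bar\mu=\bar\nu$. The choice $\nu=\delta_{\bar\mu}$ yields $\int\fm\,d\mu=\fm(\bar\mu)$. In particular, $\fm$ is affine on the unit ball $I$ of $\ell^\infty$. As $\fm(0)=0$, it extends to a linear functional, and this is a medial limit.
\end{proof}

\begin{example}\label{ex:normal}
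Let $T\geq2$, take the obstruction from Lemma~\ref{le:obstruction}(i) and set $\Psi(\omega,x):=\psi(\omega,s)$. This is a Carath\'eodory map restricted to the fixed closed set $\{|s|\leq1\}$, hence a normal integrand. It satisfies (1), (2), and (4$^+$) with $h^\circ=0$ and $\varepsilon=1$. Its horizon function is $0$ if $s=0$ and $-\infty$ otherwise, so $\cK$ is linear. Conditions (a) and (b) of Proposition~\ref{prop:encode} are obvious.
\end{example}

The map $\psi$ is not lower semianalytic. To repair this, we let the investor prove that $(u,z)\notin G$, by taking two positions whose ratio is $\phi(u,z)$, and we pay a reward for the proof.

\begin{example}\label{ex:lsa}
Let $T\geq3$ and assume that \Sel{n(T,d)} fails. Take $(G,\eta)$ and $\phi$ from Lemma~\ref{le:obstruction}(ii). We specify two coordinates $a,b$ of $x$ and a subspace $\Lambda(u,z)$ of $\R^2$. For $(u,z)\notin G$, let $\Lambda(u,z)$ be the line spanned by $(1,\phi(u,z))$. The remaining choices are as follows.

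\textsc{Case 1:} $(T,d)\neq(3,1)$. Then $d(T-2)\geq2$. Let $a,b$ be two different scalar coordinates of $(x_2,\dots,x_{T-1})$, and put $\Lambda:=\{(0,0)\}$ on $G$.

\textsc{Case 2:} $(T,d)=(3,1)$. Then \Sel{2} fails and we take $G$ coanalytic. Let $a:=x_0$ and $b:=x_2$, and put $\Lambda:=\R\times\{0\}$ on $G$.

In both cases define
\[
\Psi(\omega,x):=\begin{cases}
\min\{1-s,\ s-1+8b\}-p(y,s)&\text{if }|x|_\infty\leq1\text{ and }(a,b)\in\Lambda(u,z),\\
-\infty&\text{otherwise.}
\end{cases}
\]
On its domain, $\Psi$ takes values in $[-12,2]$. Conditions (1), (2) and (4) are clear, with $h^\circ=0$. The set of all $(u,z,a,b)$ with $(a,b)\in\Lambda(u,z)$ is the union of
\[
\{a=b=0\},\qquad\{a\neq0,\ (u,z,b/a)\in\operatorname{graph}\phi\},
\]
and, in Case~2 only, $\{(u,z)\in G,\ b=0\}$. It is therefore coanalytic. So $\Psi$ agrees with a Borel function on a coanalytic set and is $-\infty$ elsewhere, which gives (3). Since $\Lambda$ is spanned by a universally measurable vector, $\Psi$ is also a normal integrand. Its domain is bounded, so $\cK$ consists of the strategies that vanish q.s., and $\NA(\fP)$ holds.

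Condition (a) of Proposition~\ref{prop:encode} holds because the constraint forces $b=0$ on $G$. For (b), choose $s=y_k$, and $(a,b)=(1,\phi(u,z))$ off $G$. On $G$ choose $(a,b)=(0,0)$ in Case~1 and $(a,b)=(1,0)$ in Case~2. Set all other coordinates to zero. This strategy is adapted; note that $a=x_0$ is constant in Case~2. Since $8\phi\geq4\geq2-2s$, the minimum in $\Psi$ equals $1-s$ off $G$, and it equals $s-1$ on $G$. This is (b).
\end{example}

\section{Two-Period-Model}\label{sec:two}

With two periods one can work directly with a maximizing sequence, and no value function has to be maximized measurably. We prove a slightly more general statement than $\Ex(2,d)$, because we shall need it again for three periods.

\subsection{Setup}

The conventions of this subsection apply to all horizons. Adding a constant to $\Psi$ and shifting $x$ by $h^\circ$, we assume from now on that $\Psi(\cdot,0)\geq0$.

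We call $f\colon\Omega^t\times\R^m\to[-\infty,C]$ \emph{standard} if it is universally measurable, concave and upper-semicontinuous in the second variable, and satisfies $f(\cdot,0)\geq0$. Then $\frac1kf(\omega,kx)$ decreases to $f^\infty(\omega,x)\leq0$. Put
\[
\bar f(\omega,r,x):=rf(\omega,x/r)\quad\text{for }r>0,\qquad\bar f(\omega,0,x):=f^\infty(\omega,x).
\]
By \cite[Theorem~8.2]{Rock}, the set
\begin{equation}\label{eq:cone}
\mathsf C_f(\omega):=\{(r,y,x)\in[0,\infty)\times\R\times\R^m\mid y\leq\bar f(\omega,r,x)\}
\end{equation}
is a closed convex cone. So $\bar f(\omega,\cdot)$ is upper-semicontinuous, superadditive and positively homogeneous. If $m=ds$ with $s\in\{t,t+1\}$, we write
\[
\cK(f):=\{H\in\cH^s\mid f^\infty(H)\geq0\text{ q.s.}\},
\]
and we call $f$ \emph{solvable} if $H\mapsto\cE[f(H)]$ attains its supremum on $\cH^s$.

A function $f$ is \emph{lower $\bS{n}$} if all sets $\{f<c\}$ are $\bS{n}$, or equivalently if all sets $\{f\leq c\}$ are. This property is preserved by countable infima, countable suprema and finite sums. For universally measurable $f\colon\Omega^{t+1}\times\R^m\to[-\infty,C]$ let
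\[
(\cE_tf)(\omega^t,x):=\inf_{P'\in\fP_t(\omega^t)}E^{P'}[f(\omega^t,\cdot,x)].
\]
The next lemma is well known for $n=1$. Its proof is in the Appendix.

\begin{lemma}\label{le:tower}
Assume \Sel{n} and let $f\colon\Omega^{t+1}\times\R^{d(t+1)}\to[-\infty,C]$ be lower $\bS{n}$. Then $\cE_tf$ is lower $\bS{n}$ and
\begin{equation}\label{eq:tower}
\cE[f(H)]=\cE[(\cE_tf)(H)]\qquad\text{for all }H\in\cH^{t+1}.
\end{equation}
If $f$ is standard, then so is $\cE_tf$, and $\cK(\cE_tf)=\cK(f)$.
\end{lemma}

\begin{theorem}\label{thm:two}
Assume \Sel{n}. Let $F\colon\Omega^2\times\R^{2d}\to[-\infty,C]$ be standard with $\cK(F)$ linear. Suppose that there is a lower $\bS{n}$ function $F'\leq C$ such that $F(H)=F'(H)$ q.s.\ for all $H\in\cH^2$ with $\cE[F(H)]>-\infty$. Then $F$ is solvable.
\end{theorem}

\subsection{Proof of the Two-Period Result}

We use the technique of random subsequences and dimension reduction of Kabanov and Stricker \cite{KS}, which was carried over to the quasi-sure setting in \cite{BN}. It rests on the following fact \cite[Lemma~2]{KS}. If $\xi^k$ are measurable random vectors with $\liminf_k|\xi^k|<\infty$ everywhere, then there are measurable indices $\tau_1<\tau_2<\dots$ such that $\xi^{\tau_k}$ converges everywhere.

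\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\cC$ be the set of all $\cF_1$-measurable maps $(r,Y,X)$ with values in $[0,\infty)\times\R\times\R^{2d}$ such that, for every $P_0\in\fP_0$ and every universally measurable selector $P_1$ of $\fP_1$,
\[
Y(\omega_1)\leq E^{P_1(\omega_1)}\big[\bar F(\omega_1,\cdot,r(\omega_1),X(\omega_1))\big]\qquad\text{for $P_0$-a.e.\ }\omega_1.
\]
This set is stable under sums, under multiplication by nonnegative $\cF_1$-measurable functions, and under pasting along countable $\cF_1$-measurable partitions. By Fatou's lemma and the bound $\bar F\leq Cr$, it is stable under q.s.\ limits. For $X\in\cH^2$ we have $(0,0,X)\in\cC$ if and only if $X\in\cK(F)$, because $F^\infty\leq0$.

\textsc{Step 1:} Let $(Z^k,h^k)\in\cC$, where $h^k$ denotes the last $d$ coordinates, and let $Z^k\to Z$ q.s. We claim that $(Z,h)\in\cC$ for some $h$.

Put $A:=\{\liminf_k|h^k|=\infty\}$. If $A$ is empty, pass to a convergent random subsequence of $(h^k)$. Otherwise, let $g$ be the limit of a random subsequence of $\one_Ah^k/(1+|h^k|)$. Then $|g|=\one_A$, and $g(\omega_1)\in\spn\{h^k(\omega_1)\mid k\in\N\}$. Along this subsequence, the elements $\one_A(Z^k,h^k)/(1+|h^k|)$ of $\cC$ converge q.s.\ to $(0,g)$. Hence the strategy $(0,g)$ belongs to $\cK(F)$, and by linearity so does $(0,-g)$. We may thus replace $h^k$ by $h^k-(g\cdot h^k)g$ without leaving $\cC$. This changes nothing off $A$, and it lowers the dimension of the above span at every point of $A$. After at most $d$ such replacements $A$ is empty.

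\textsc{Step 2:} Let $v:=\sup_H\cE[F(H)]\in[0,C]$. Among all maximizing sequences $(H^k)$ with finite values $\cE[F(H^k)]$, choose one for which $\spn\{H_0^k\mid k\in\N\}\subseteq\R^d$ has minimal dimension. Passing to a subsequence, we may assume that either $H^k_0\to H_0$, or $0<|H^k_0|\to\infty$ and $H^k_0/|H^k_0|\to g_0$.

Put $Y^k:=(\cE_1F')(H^k)$. By Lemma~\ref{le:tower} and the hypothesis on $F'$, the function $Y^k$ is $\cF_1$-measurable and $\cE[Y^k]=\cE[F(H^k)]\to v$. By Fatou's lemma, $Y:=\limsup_kY^k$ satisfies $\cE[Y]\geq v$. In particular, $Y$ and all $Y^k$ are finite outside a polar set, on which we redefine them to be zero. Since $F'(H^k)=F(H^k)$ q.s., we have $(1,Y^k,H^k)\in\cC$. Choose $\cF_1$-measurable indices $\tau_1<\tau_2<\dots$ with $Y^{\tau_k}\to Y$.

If $H_0^k\to H_0$, then Step~1 applied to $(1,Y^{\tau_k},H^{\tau_k})$ gives $H_1$ with $(1,Y,H_0,H_1)\in\cC$. Hence $\cE[F(H_0,H_1)]\geq\cE[Y]\geq v$, and we are done.

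In the other case, Step~1 applied to $(1,Y^{\tau_k},H^{\tau_k})/|H_0^{\tau_k}|$ gives $g_1$ such that $g:=(g_0,g_1)\in\cK(F)$. As $-g\in\cK(F)$ too, $F$ is q.s.\ invariant under shifts by real multiples of $g$. So $H^k-(g_0\cdot H_0^k)g$ is another maximizing sequence. Its initial positions span a space of lower dimension, which is a contradiction.
\end{proof}

\section{Multi-Period-Model}\label{sec:multi}

We use the recursion of \cite[Section~5]{NS}. Starting from $\Psi_T:=\Psi$, put
\[
\Phi_t:=\cE_t\Psi_{t+1},\qquad
\widetilde\Psi_t(\omega^t,x):=\sup_{h\in\R^d}\Phi_t(\omega^t,x,h),\qquad
\Psi_t(\omega^t,\cdot):=\cl\widetilde\Psi_t(\omega^t,\cdot),
\]
where $\cl$ is the upper-semicontinuous hull. The first proposition isolates the part of the argument of \cite{NS} which does not depend on interior points.

\begin{proposition}\label{prop:step}
Assume \Sel{n}. Let $\Psi_{t+1}$ be standard and lower $\bS{n}$ with $\cK(\Psi_{t+1})$ linear, and let $\Phi_t$ be a normal integrand. Then $\Psi_t$ is standard, $\cK(\Psi_t)$ is linear, and $\Psi_t(\omega^t,\cdot)=\widetilde\Psi_t(\omega^t,\cdot)$ outside a polar set. If $\Psi_t$ is solvable, then so is $\Psi_{t+1}$.
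\end{proposition}

The difficulty lies in iterating this step. A direct count of quantifiers adds two levels of the projective hierarchy per period, whereas \Sel{3} has to suffice for every horizon. We therefore keep track of the envelopes
\[
f^{[j]}(\omega,x):=\sup_{x'\in\R^m}\big\{f(\omega,x')-j|x-x'|\big\},\qquad j\in\N.
\]
If $f\leq C$ and $f(\cdot,0)\geq0$, then $f^{[j]}(\omega,\cdot)$ is the least $j$-Lipschitz majorant of $f(\omega,\cdot)$. Consequently $(\cl f)^{[j]}=f^{[j]}$, and $f^{[j]}\downarrow\cl f$ as $j\to\infty$; see \cite[Example~9.11]{RW}.

\begin{definition}
A standard function $f$ is \emph{$n$-regular} if $f^{[j]}(\cdot,x)$ is lower $\bS{n}$ for all $j$ and $x$.
\end{definition}

\begin{proposition}\label{prop:regular}
Assume \Sel{n} and $\NA(\fP)$. If $\Psi$ is $n$-regular, then it is solvable.
\end{proposition}

We will see that a standard lower semianalytic function is always $3$-regular. When only one scalar position follows $H_1$, one level can be saved.

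\begin{proposition}\label{prop:three}
\Sel{2} implies $\Ex(3,1)$.
\end{proposition}

Finally, a medial limit makes the recursion unnecessary.

\begin{proposition}\label{prop:medial}
Assume \ML{} and $\NA(\fP)$. If $\Psi$ is standard, then it is solvable.
\end{proposition}

\begin{remark}\label{rem:borel}
For $n=1$, Proposition~\ref{prop:regular} needs no additional axiom. If $\Psi$ satisfies (1)--(3) and (4$^+$), the supremum in $\Psi^{[j]}$ can be restricted to rational points, so $\Psi$ is $1$-regular and we recover \cite[Theorem~2.7]{NS}. A standard Borel function is $1$-regular as well. Indeed, $\{\Psi^{[j]}(\cdot,x)>c\}$ is then the projection of a Borel set with $\sigma$-compact sections, and is Borel by the Arsenin--Kunugui theorem \cite[Theorem~18.18]{Kechris}.
\end{remark}

\subsection{Proofs of Propositions~\ref{prop:step}--\ref{prop:medial}}

We need two facts from convex analysis. First, let $\Phi\colon\R^m\times\R^d\to\R\cup\{-\infty\}$ be proper, concave and upper-semicontinuous, and let $\{h\mid\Phi^\infty(0,h)\geq0\}$ be linear. By \cite[Theorem~9.2]{Rock}, applied to $\Phi$ and to $\Phi^\infty$, the function $x\mapsto\sup_h\Phi(x,h)$ is upper-semicontinuous, its horizon function is $x\mapsto\sup_h\Phi^\infty(x,h)$, and both suprema are attained.

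Second, normality is preserved when one passes to the horizon function or inserts a measurable map for some of the variables. A normal integrand has measurable level sets and a measurable supremum, and its set of maximizers has a measurable selector wherever it is nonempty. See \cite[14.33, 14.37, 14.45 and 14.54]{RW}.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By Lemma~\ref{le:tower}, $\Phi_t$ is standard and $\cK(\Phi_t)$ is linear. We have
\begin{equation}\label{eq:env}
\Psi_t^{[j]}(\omega^t,x)=\sup_{(x',h)}\big\{\Phi_t(\omega^t,x',h)-j|x-x'|\big\}.
\end{equation}
This is $\cF_t$-measurable in $\omega^t$ and continuous in $x$. So $\Psi_t=\inf_j\Psi_t^{[j]}$ is jointly measurable, and the other properties of a standard function are clear.

The closed convex cones $K_t(\omega^t):=\{h\mid\Phi_t^\infty(\omega^t,0,h)\geq0\}$ form an $\cF_t$-measurable correspondence. Let $(h^i)$ be a pointwise dense sequence of measurable selectors \cite[Theorem~14.5]{RW}. Then $(0,h^i)\in\cK(\Phi_t)$, so that $-h^i\in K_t$ q.s.\ for each $i$. Thus $K_t$ is linear outside a polar set. There, the first fact above gives $\Psi_t=\widetilde\Psi_t$ and
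\[
\Psi_t(\omega^t,x)=\max_h\Phi_t(\omega^t,x,h),\qquad\Psi_t^\infty(\omega^t,x)=\max_h\Phi_t^\infty(\omega^t,x,h).
\]
Let $H\in\cK(\Psi_t)$, and select an $\cF_t$-measurable $h$ with $\Phi_t^\infty(H,h)=\Psi_t^\infty(H)$ q.s. Then $(H,h)\in\cK(\Phi_t)$, and hence $\Psi_t^\infty(-H)\geq\Phi_t^\infty(-H,-h)\geq0$ q.s. So the convex cone $\cK(\Psi_t)$ is linear.

Finally, for $(H,h)\in\cH^{t+1}$, \eqref{eq:tower} gives
\[
\cE[\Psi_{t+1}(H,h)]=\cE[\Phi_t(H,h)]\leq\cE[\Psi_t(H)].
\]
Equality holds if $h$ is a measurable maximizer of $\Phi_t(H,\cdot)$ outside a polar set. Thus every maximizer for $\Psi_t$ extends to one for $\Psi_{t+1}$.
\end{proof}

\begin{lemma}\label{le:regular}
\begin{enumerate}
\item[(i)] A standard lower semianalytic function is $3$-regular. Under \Sel{2} it is a normal integrand.
\item[(ii)] An $n$-regular function is lower $\bS{n}$. Under \Sel{n} it is a normal integrand.
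\item[(iii)] Assume \Sel{n}. If $\Psi_{t+1}$ is $n$-regular, then so are $\Phi_t$ and $\Psi_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be upper-semicontinuous in $x$, with $f\leq C$ and $f(\cdot,0)\geq0$. Then $f=\inf_jf^{[j]}$ and
\begin{equation}\label{eq:joint}
f^{[j]}(\omega,x)=\inf_{q\in\Q^m}\big\{f^{[j]}(\omega,q)+j|x-q|\big\}.
\end{equation}
So if all $f^{[j]}(\cdot,x)$ are lower $\bS{n}$, then $f^{[j]}$ and $f$ are jointly lower $\bS{n}$. If all $f^{[j]}(\cdot,x)$ are universally measurable, then $f$ is a countable infimum of Carath\'eodory maps and hence normal \cite[14.29 and 14.44]{RW}. Together with Lemma~\ref{le:app}(i), this proves (ii).

For (i), note that $f^{[j]}(\omega,x)\leq c$ if and only if $f(\omega,x')-j|x-x'|\leq c$ for all $x'$. The latter inequality defines an analytic set of pairs $(\omega,x')$. Hence $\{f^{[j]}(\cdot,x)\leq c\}$ is $\bP{2}$. It is thus $\bS{3}$, and under \Sel{2} it is universally measurable.

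For (iii), put $\varphi_i:=\cE_t(\Psi_{t+1}^{[i]})$. These functions are finite and $i$-Lipschitz in the second variable. They are lower $\bS{n}$ by \eqref{eq:joint} and Lemma~\ref{le:tower}. Monotone convergence and an interchange of infima give $\varphi_i\downarrow\Phi_t$. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. Therefore, for every continuous $\rho\colon\R^{d(t+1)}\to[0,\infty)$,
\[
\sup_{w}\big\{\Phi_t(\omega^t,w)-\rho(w)\big\}
=\sup_{N\in\N}\ \inf_{i\in\N}\ \sup_{q\in\Q^{d(t+1)},\,|q|\leq N}\big\{\varphi_i(\omega^t,q)-\rho(q)\big\}.
\]
Only countable operations appear on the right, so this is a lower $\bS{n}$ function of $\omega^t$. Both $\Phi_t^{[j]}(\cdot,x)$ and, by \eqref{eq:env}, $\Psi_t^{[j]}(\cdot,x)$ are of this form. By the first paragraph and Lemma~\ref{le:tower}, $\Phi_t$ and $\Psi_t$ are also standard.
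\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
By Lemma~\ref{le:regular}(ii) and (iii), all $\Phi_t$ and $\Psi_t$ are standard, lower $\bS{n}$ and normal. Backward induction with Proposition~\ref{prop:step} shows that every $\cK(\Psi_t)$ is linear. The constant $\Psi_0$ is solvable, as $\cH^0$ is a singleton. Forward induction with the same proposition shows that $\Psi_T=\Psi$ is solvable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $(T,d)=(3,1)$ and let $\Psi$ satisfy Assumption~\ref{ass} and $\NA(\fP)$. The function $\Phi_2$ is standard and lower semianalytic by Lemma~\ref{le:tower}, hence normal by Lemma~\ref{le:regular}(i). By Proposition~\ref{prop:step}, $F:=\Psi_2$ is standard with $\cK(F)$ linear, and it suffices to show that $F$ is solvable. Define
\[
F':=\widetilde\Psi_2\ \text{ on }\{\widetilde\Psi_2>-\infty\},\qquad F':=C\ \text{ on }\{\widetilde\Psi_2=-\infty\}.
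\]
As $F=\widetilde\Psi_2$ outside a polar set, we have $F(H)=F'(H)$ q.s.\ whenever $\cE[F(H)]>-\infty$. In view of Theorem~\ref{thm:two}, it remains to show that $F'$ is lower $\bS{2}$.

The domain of the concave function $h\mapsto\Phi_2(\omega^2,x,h)$ on $\R$ is empty, a single point, or a nondegenerate interval. In the last case its supremum equals the supremum over $\Q$. Hence, for $c\leq C$, we have $F'(\omega^2,x)<c$ if and only if there are $h\in\R$ and a rational $c'<c$ such that
\[
-\infty<\Phi_2(\omega^2,x,h)<c'\qquad\text{and}\qquad\Phi_2(\omega^2,x,q)<c'\ \text{ for all }q\in\Q.
\]
These conditions are built from analytic and coanalytic sets by countable unions and intersections. Projecting along $h$, we see that $\{F'<c\}$ is $\bS{2}$. For $c>C$ this set is the whole space.
\end{proof}

We turn to medial limits. The idea of applying them to a sequence of strategies comes from \cite{Nutz14,BCK}. Under $\NA(\fP)$ alone, the medial limit of the positions need not be finite. We show that wherever it is infinite, the sequence produces an element of $\cK$, which can then be subtracted.

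\begin{proof}[Proof of Proposition~\ref{prop:medial}]
\textsc{Step 1:} We extend the medial limit $\fm$ to unbounded sequences.

For $a\in[0,\infty)^\N$ put $M(a):=\sup_{j\in\N}\fm(a\wedge j)\in[0,\infty]$. This functional is monotone and positively homogeneous. It is additive because
\[
(a+a')\wedge j\leq a\wedge j+a'\wedge j\leq(a+a')\wedge2j.
\]
Call a sequence $z=(z^k)$ in $\R^m$ \emph{tame} if $M(|z|)<\infty$. On the vector space of tame sequences, the coordinatewise formula $\fm(z):=M(z^+)-M(z^-)$ defines a linear, order-preserving extension of $\fm$. It satisfies $|\fm(z)|\leq M(|z|)$. By the separation theorem, $\fm(z)$ lies in every closed convex set which contains all $z^k$. For other sequences we set $\fm(z):=0$.

Applied pointwise, $M$ and $\fm$ preserve $\cF_t$-measurability. Let $\xi=(\xi^k)$ be a sequence of finite, nonnegative, $\cF$-measurable functions. Applying the barycenter identity to the law of $(\xi\wedge j)/j$ under $P$, we obtain
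\begin{equation}\label{eq:fatou}
E^P[M(\xi)]=\sup_{j\in\N}\fm\big((E^P[\xi^k\wedge j])_k\big)\leq\limsup_kE^P[\xi^k].
\end{equation}

\textsc{Step 2:} Let $\mathsf C:=\mathsf C_\Psi$ be the cone \eqref{eq:cone}. By a \emph{$t$-tail} we mean a tuple $X=(X_t,\dots,X_{T-1})$ in which $X_s$ is $\R^d$-valued and $\cF_s$-measurable. We prove the following claim by backward induction on $t$.
\begin{quote}
$(\mathrm C_t)$\quad Let $Z=(Z^k)$ be a q.s.\ tame sequence of $\cF$-measurable maps into $\R^{2+dt}$, and let $X^k$ be $t$-tails with $(Z^k,X^k)\in\mathsf C$ q.s. Then there is a $t$-tail $X$ with $(\fm(Z),X)\in\mathsf C$ q.s.
\end{quote}
For $t=T$ this holds because $\mathsf C(\omega)$ is closed and convex. Assume $(\mathrm C_{t+1})$, and let $Z^k$, $X^k$ be as in $(\mathrm C_t)$. Let $A\in\cF_t$ be the set where $(X_t^k)_k$ is not tame. If $A$ is empty, we apply $(\mathrm C_{t+1})$ to the sequence $(Z^k,X_t^k)$ and are done.

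Otherwise, we construct a $t$-tail $\Gamma$ such that
\begin{equation}\label{eq:gamma}
(0,\Gamma)\in\cK\qquad\text{and}\qquad0\neq\Gamma_t\in\spn\{X^k_t\mid k\in\N\}\ \text{ on }A.
\end{equation}
For each of the $2d$ signed coordinate vectors $e$ of $\R^d$, consider the sequence
\[
a^k:=|X_t^k|_\infty\,\one_{\{e\cdot X_t^k=|X_t^k|_\infty\}}.
\]
The sum of these $2d$ sequences dominates $(|X_t^k|_\infty)_k$. So at each point of $A$ one of them has $M(a)=\infty$. From now on $e$ and $a$ denote the first such choice, which is $\cF_t$-measurable on $A$. There, $b_j:=\fm(a\wedge j)$ increases to $\infty$, and all $b_j$ are positive since $b_j\leq jb_1$. Define the $\cF_t$-measurable weights
\[
w_{jk}:=\frac{a^k\wedge j}{a^k\,b_j}\ \text{ on }A\cap\{a^k>0\},\qquad w_{jk}:=0\ \text{ elsewhere.}
\]
On $A$ we have
\begin{equation}\label{eq:weights}
0\leq w_{jk}\leq\frac1{b_j},\qquad|w_{jk}X_t^k|_\infty=e\cdot w_{jk}X_t^k=\frac{a^k\wedge j}{b_j}.
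\end{equation}
Fix $j$. The points $w_{jk}(Z^k,X^k)$ lie in $\mathsf C$ q.s., and by \eqref{eq:weights} the sequence $(w_{jk}Z^k,w_{jk}X_t^k)_k$ is q.s.\ tame. Put $\zeta^j:=\fm((w_{jk}Z^k)_k)$ and $h^j:=\fm((w_{jk}X_t^k)_k)$. By $(\mathrm C_{t+1})$ there is a $(t+1)$-tail $R^j$ with $(\zeta^j,h^j,R^j)\in\mathsf C$ q.s.

Off $A$ we have $\zeta^j=0$ and $h^j=0$. On $A$, \eqref{eq:weights} gives
\[
|\zeta^j|\leq M(|Z|)/b_j,\qquad|h^j|_\infty\leq1,\qquad e\cdot h^j=1,\qquad h^j\in\spn\{X_t^k\mid k\in\N\}.
\]
Hence $\zeta^j\to0$ q.s., and $(\zeta^j,h^j)_j$ is q.s.\ tame. Put $h:=\fm((h^j)_j)$. A second application of $(\mathrm C_{t+1})$ gives a $(t+1)$-tail $R$ with $(0,h,R)\in\mathsf C$ q.s. On $A$, the vector $h$ lies in the above span and satisfies $e\cdot h=1$. So $\Gamma:=(h,R)$ satisfies \eqref{eq:gamma}.

By $\NA(\fP)$ also $(0,-\Gamma)\in\cK$, so that q.s.\ the whole line through $(0,\dots,0,\Gamma)$ lies in $\mathsf C$. We may therefore replace $X^k$ on $A$ by
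\[
X^k-\frac{\Gamma_t\cdot X_t^k}{|\Gamma_t|^2}\,\Gamma
\]
and keep the hypotheses of $(\mathrm C_t)$, with the same $Z$. This changes nothing off $A$, and it lowers the dimension of $\spn\{X_t^k\mid k\in\N\}$ at every point of $A$. After at most $d$ rounds $A$ is empty. This proves $(\mathrm C_t)$.

\textsc{Step 3:} Let $v\in[0,C]$ be the value of \eqref{eq:problem}, and let $(H^k)$ be a maximizing sequence with finite values. Put $Y^k:=\Psi(H^k)$, redefined to be zero on the polar set where it is $-\infty$. By \eqref{eq:fatou}, the sequence $Y=(Y^k)$ satisfies $E^P[M(C-Y)]\leq C-v$ for all $P\in\fP$. So $Y$ is q.s.\ tame and $\cE[\fm(Y)]\geq v$. Since $(1,Y^k,H^k)\in\mathsf C$ q.s., claim $(\mathrm C_0)$ gives $\widehat H\in\cH$ with $(1,\fm(Y),\widehat H)\in\mathsf C$ q.s. This means that $\Psi(\widehat H)\geq\fm(Y)$ q.s., so $\widehat H$ is a maximizer.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:final}

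\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with sufficiency. Let $\Psi$ satisfy Assumption~\ref{ass} and $\NA(\fP)$; after normalization it is standard. Under \ML{} we apply Proposition~\ref{prop:medial}. Now assume \Sel{n(T,d)}. If $T=1$, use Proposition~\ref{prop:step} with $t=0$ and $n=1$; the function $\Phi_0$ is deterministic and hence normal. If $T=2$, use Theorem~\ref{thm:two} with $n=1$ and $F=F'=\Psi$. If $(T,d)=(3,1)$, use Proposition~\ref{prop:three}. In all other cases, use Lemma~\ref{le:regular}(i) and Proposition~\ref{prop:regular} with $n=3$.

Conversely, assume that $\Ex(T,d)$ holds and \Sel{n(T,d)} fails. Since \Sel{1} is true, $T\geq3$. The problem of Example~\ref{ex:lsa} then has a maximizer, and Proposition~\ref{prop:encode} gives \ML.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
A normal integrand is jointly measurable \cite[Corollary~14.34]{RW}. So \ML{} is sufficient by Proposition~\ref{prop:medial}. It is necessary by Example~\ref{ex:normal} and Proposition~\ref{prop:encode}.
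\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use two known properties of a Miller extension. First, it satisfies the Filter Dichotomy \cite{BL}. By \cite{Larson}, this principle excludes universally measurable, finitely additive probabilities on $\N$ which vanish on points. The restriction of a medial limit to $\{0,1\}^\N$ would be one, so \ML{} fails. Second, the reals of the ground model are not $\lambda$-null in the extension \cite[Sections~7.3 and~7.5]{BJ}. They form a proper subgroup of $\R$, so by the Steinhaus theorem they are not Lebesgue measurable.

(i) The positive assertions follow from Theorem~\ref{thm:main} and Remark~\ref{rem:axioms}. The reals of $L$ form a $\bS{2}$ set \cite[Section~13]{Kanamori}. So in the Miller extension of $L$ all of \ML, \Sel{2} and \Sel{3} fail, and $\Ex(T,d)$ fails by Theorem~\ref{thm:main}.

(ii) By a theorem of Solovay, a measurable cardinal makes all $\bS{2}$ sets Lebesgue measurable \cite[Section~14]{Kanamori}. This gives \Sel{2} and hence $\Ex(3,1)$. Now let $L[U]$ be the canonical inner model with a measurable cardinal. By theorems of Silver, it satisfies the generalized continuum hypothesis and its reals form a $\bS{3}$ set \cite[Sections~19 and~20]{Kanamori}. In its Miller extension the cardinal is still measurable, by the L\'evy--Solovay theorem \cite[Section~10]{Kanamori}, while \ML{} and \Sel{3} fail.

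(iii) Theorem~\ref{thm:main} gives \Sel{3}, so all $\bS{3}$ sets are Lebesgue measurable. By Shelah's theorem \cite{Shelah}, this implies that $\aleph_1$ is inaccessible in $L$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We check that \Sel{n} gives the $\bS{n}$ sets those properties of analytic sets which dynamic programming uses. Under projective determinacy, similar facts are proved in \cite{CF}. For us it matters that the level $n$ does not increase.

\begin{lemma}\label{le:app}
Assume \Sel{n} and let $X,Y$ be Polish spaces.
\begin{enumerate}
\item[(i)] Let $G\subseteq X\times Y$ be $\bS{n}$ and $\mu\in\fM_1(X)$. Then $G$ contains the graph of a Borel map defined on a Borel set $B$ such that $(\proj G)\setminus B$ is $\mu$-null. In particular, $\bS{n}$ sets are universally measurable.
\item[(ii)] If $f\colon X\times Y\to[-\infty,C]$ is lower $\bS{n}$, then so is $(x,P)\mapsto E^P[f(x,\cdot)]$ on $X\times\fM_1(Y)$.
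\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the countably many atoms of $\mu$ in $\proj G$, choose the values arbitrarily. If the atomless part of $\mu$ is nonzero, then after normalization it is carried to $\lambda$ by a Borel isomorphism from $X$ onto $[0,1]$ \cite[Theorem~17.41]{Kechris}. Moreover, $Y$ is Borel isomorphic to a Borel subset of $[0,1]$. Now apply \Sel{n}. For the last assertion, apply the first one to $A\times Y$, where $A\subseteq X$ is $\bS{n}$.

(ii) For $n=1$ this is \cite[Proposition~7.48]{BS}. Let $n\geq2$ and let $A\subseteq X\times Y$ be the projection of a $\bP{n-1}$ set $W\subseteq X\times Y\times[0,1]$. By (i), applied to the section $W_x$, and by Lusin's theorem, $P[A_x]>c$ holds if and only if there is a compact set $K\subseteq Y\times[0,1]$ with
\[
K\subseteq W_x\qquad\text{and}\qquad P[\proj K]>c.
\]
The compact sets form a Polish space. The first condition says that every $w$ satisfies $w\notin K$ or $(x,w)\in W$, so it is $\bP{n-1}$ in $(x,K)$. The second is Borel, since $(P,K)\mapsto P[\proj K]$ is upper-semicontinuous. Hence $(x,P)\mapsto-P[A_x]$ is lower $\bS{n}$. The claim now follows from
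\[
E^P[f(x,\cdot)]=\inf_{k,N\in\N}\Big(C-2^{-k}\sum_{j=1}^NP\big[f(x,\cdot)<C-j2^{-k}\big]\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:tower}]
By Lemma~\ref{le:app}(ii), the set of all $(\omega^t,x,P')$ with $P'\in\fP_t(\omega^t)$ and $E^{P'}[f(\omega^t,\cdot,x)]<c$ is $\bS{n}$. So is its projection $\{\cE_tf<c\}$.

In \eqref{eq:tower}, the inequality `$\geq$' follows from Fubini's theorem. For the converse, fix $\varepsilon>0$ and $P\in\fP$, with marginal $P^t$ on $\Omega^t$. Choose Borel maps $H'$ and $\xi$ on $\Omega^t$ which agree $P^t$-a.s.\ with $H$ and $(\cE_tf)(H)\vee(-1/\varepsilon)$, respectively. The set
\[
\big\{(\omega^t,P')\ \big|\ P'\in\fP_t(\omega^t),\ E^{P'}[f(\omega^t,\cdot,H'(\omega^t))]<\xi(\omega^t)+\varepsilon\big\}
\]
is $\bS{n}$, and its projection has full $P^t$-measure. By Lemma~\ref{le:app}(i) it has a Borel selector on a Borel set of full measure. Extend this selector by any universally measurable selector of $\fP_t$, and substitute the result for the kernel $P_t$ of $P$. The new measure belongs to $\fP$, so
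\[
\cE[f(H)]\leq E^P\big[(\cE_tf)(H)\vee(-1/\varepsilon)\big]+\varepsilon.
\]
Let $\varepsilon\downarrow0$ and take the infimum over $P$.

Now let $f$ be standard. By Fatou's lemma, $\cE_tf(\omega^t,\cdot)$ is an infimum of concave upper-semicontinuous functions, so $\cE_tf$ is standard. The function $f^\infty=\inf_k\frac1kf(\cdot,k\,\cdot)$ is lower $\bS{n}$. Monotone convergence and an interchange of infima give $(\cE_tf)^\infty=\cE_t(f^\infty)$. Thus \eqref{eq:tower}, applied to $f^\infty$, yields
\[
\cE[f^\infty(H)]=\cE[(\cE_tf)^\infty(H)].
\]
Both horizon functions are nonpositive. So the left-hand side vanishes exactly when $H\in\cK(f)$, and the right-hand side exactly when $H\in\cK(\cE_tf)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BCK} D.~Bartl, P.~Cheridito and M.~Kupper. Robust expected utility maximization with medial limits. \emph{J. Math. Anal. Appl.}, 471:752--775, 2019.

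\bibitem{BJ} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem{BL} A.~Blass and C.~Laflamme. Consistency results about filters and the number of inequivalent growth types. \emph{J. Symbolic Logic}, 54:50--56, 1989.

\bibitem{BN} B.~Bouchard and M.~Nutz. Arbitrage and duality in nondominated discrete-time models. \emph{Ann. Appl. Probab.}, 25:823--859, 2015.

\bibitem{CF} L.~Carassus and M.~Ferhoune. Nonconcave robust utility maximization under projective determinacy. arXiv:2403.11824, 2024.

\bibitem{Grzegorek} E.~Grzegorek. Solution of a problem of Banach on $\sigma$-fields without continuous measures. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, 28:7--10, 1980.

\bibitem{KS} Y.~Kabanov and C.~Stricker. A teachers' note on no-arbitrage criteria. In \emph{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, 149--152. Springer, 2001.

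\bibitem{Kanamori} A.~Kanamori. \emph{The Higher Infinite}. Second edition, Springer, 2003.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Larson} P.~B. Larson. The Filter Dichotomy and medial limits. \emph{J. Math. Log.}, 9:159--165, 2009.

\bibitem{MPS} A.~Maitra, R.~Purves and W.~Sudderth. Leavable gambling problems with unbounded utilities. \emph{Trans. Amer. Math. Soc.}, 320:543--567, 1990.

\bibitem{Meyer} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. In \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. 321, 198--204. Springer, 1973.

\bibitem{NS} A.~Neufeld and M.~\v{S}iki\'c. Robust utility maximization in discrete-time markets with friction. \emph{SIAM J. Control Optim.}, 56:1912--1937, 2018. Numbering as in arXiv:1610.09230.

\bibitem{NS2} A.~Neufeld and M.~\v{S}iki\'c. Nonconcave robust optimization with discrete strategies under Knightian uncertainty. \emph{Math. Methods Oper. Res.}, 90:229--253, 2019.

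\bibitem{Normann} D.~Normann. Martin's axiom and medial functions. \emph{Math. Scand.}, 38:167--176, 1976.

\bibitem{Nutz14} M.~Nutz. Superreplication under model uncertainty in discrete time. \emph{Finance Stoch.}, 18:791--803, 2014.

\bibitem{Nutz16} M.~Nutz. Utility maximization under model uncertainty in discrete time. \emph{Math. Finance}, 26:252--268, 2016.

\bibitem{PP} T.~Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. \emph{Math. Program.}, 136:91--110, 2012.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Shelah} S.~Shelah. Can you take Solovay's inaccessible away? \emph{Israel J. Math.}, 48:1--47, 1984.

\bibitem{Solovay} R.~M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Ann. of Math.}, 92:1--56, 1970.

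\bibitem{Zoble} S.~Zoble. Universally measurable sets and correlated equilibria. arXiv:2611.13335, 2026.

\end{thebibliography}

\end{document}
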